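# A Sharp Sample Size Threshold for the Multi-Stage Cross-Entropy Method on Sums of Exponentials

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many samples per iteration the multi-stage cross-entropy (CE) algorithm of Homem-de-Mello and Rubinstein needs on one of their own examples. The task is to estimate the probability that a sum of $n$ independent standard exponentials exceeds $\alpha n$, with $\alpha>1$ fixed and one mean fitted per coordinate. For a fixed quantile parameter $\rho<1/e$ there is a sharp threshold as $n\to\infty$, equal to an explicit constant times $n^{3/2}$. At any fixed multiple above the threshold, the variance obtained is, with high probability, within a factor $e$ of that of the exact CE solution. At any fixed multiple below it, the algorithm stops normally but returns an estimator that has infinite variance and performs worse than crude Monte Carlo. If the sample sizes are at most a small absolute constant times $(\alpha-1)n^{3/2}$, no rule for choosing the levels avoids this failure within polynomially many iterations.

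## 1 Introduction

Importance sampling can estimate very small probabilities, provided a good sampling distribution is available. The cross-entropy (CE) method [13] learns such a distribution from simulation output. It raises an auxiliary level in steps, and at each step it refits a parameter to the samples above that level, weighted by their likelihood ratios.

Homem-de-Mello and Rubinstein [11] laid a foundation for this procedure in static models; see also [10]. They added a safeguard that lowers the quantile parameter, or enlarges the sample, whenever the level fails to rise. They proved that the resulting algorithm stops after finitely many iterations, and they suggested that the safeguard can also serve to detect hard instances. Their statements on the accuracy of the output concern a fixed model and a sample size tending to infinity. This leaves open how large the sample must be.

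It has since been observed that the likelihood ratios in the update degenerate in high dimension, and remedies were proposed by Rubinstein and Glynn [14] and by Chan and Kroese [7]. For a *given* sampling distribution, weight degeneracy and the required sample size are well understood [2, 6, 8], also when the probability tends to zero [3]. The rigorous results closest to ours concern Gaussian families. Beh, Shadmi and Simatos [5] show that a sample size polynomial in the dimension suffices for CE. Beh, Morio and Simatos [4] prove a phase transition for a single weighted estimate of a covariance matrix. Both papers assume that the probability is bounded away from zero. We know of no sharp result in this literature for a complete run in which the probability tends to zero and the number of levels grows.

In this paper we prove such a result for Example 4.5 of [11]. The event is that a sum of $n$ independent standard exponentials exceeds $\alpha n$, where $\alpha>1$ is fixed. Each coordinate receives its own fitted mean, as in formula (3.6) and the experiments of [11]. Fix a quantile parameter $\rho\in(0,1/e)$, which covers the range $0.01\le\rho\le0.1$ recommended there. Let $\phi$ be the standard normal density and $z$ its $(1-\rho)$-quantile, and put

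$$N^*=\frac{e\,(\alpha-1)}{2\phi(z)}\,n^{3/2}.\tag{1.1}$$

Suppose that the sample size per iteration satisfies $N/N^*\to r\in(0,\infty)$. Theorem 5.1 shows that the following hold with probability tending to one.

- If $r>1$, the variance of the final estimator is at most $e$ times the variance under the exact CE parameter.
- If $r<1$, the variance is infinite. Moreover, for every fixed $K$, a final sample of size up to $e^{Kn}$ gives an estimate below $e^{-Kn}$. Crude Monte Carlo with $e^{Kn}$ samples is consistent once $K$ is large enough.
- In both cases the algorithm stops after $O(\sqrt n)$ iterations and the safeguard never acts.

Theorem 5.2 shows that the order $n^{3/2}$ cannot be lowered by any other choice of levels, as long as the update is unchanged and the number of iterations is polynomial. The convergence theory of [11] therefore cannot be strengthened to an accuracy guarantee below these sample sizes.

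The cause is feedback. A squared error $s$ in the current parameter divides the effective sample size by $e^s$, and the next squared error is inversely proportional to the effective sample size. The errors thus follow the map $s\mapsto\chi e^s$ for an explicit coefficient $\chi$. This is the classical power tower iteration, which stays bounded from $s=0$ exactly when $\chi\le1/e$.

Section 2 describes the algorithm. In section 3 we establish the recursion while the error is bounded. In section 4 we show, by a different argument, that a large error keeps growing and is not repaired later. The two theorems are proved in section 5.

## 2 Background on the CE Algorithm

### 2.1 The Model and the Update

Let $Y_1,\dots,Y_n$ be independent exponentials with mean one, and let $x=\alpha n$. By Cramér's theorem,

$$\ell:=P(Y_1+\dots+Y_n\ge x)=\exp\{-n(\alpha-1-\ln\alpha)+o(n)\}.$$

For $\mathbf v\in(0,\infty)^n$, let $f(\cdot,\mathbf v)$ be the density of independent exponentials with means $v_j$, and let $W(\cdot,\mathbf v)=f(\cdot,\mathbf 1)/f(\cdot,\mathbf v)$. With $N_1$ independent samples $\mathbf Z_i$ from $f(\cdot,\mathbf v)$, the importance sampling estimator is

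$$\hat\ell=\frac1{N_1}\sum_{i=1}^{N_1}I_{\{\sum_jZ_{ij}\ge x\}}W(\mathbf Z_i,\mathbf v).\tag{2.1}$$

Its squared coefficient of variation is $\kappa^2(\mathbf v)=N_1\mathrm{Var}[\hat\ell]/\ell^2$.

A *batch* of size $N$ from $\mathbf v$ is an array $Z_{ij}=v_jE_{ij}$, $i\le N$, $j\le n$, where the $E_{ij}$ are independent standard exponentials. Write

$$S_i=\sum_jv_jE_{ij},\qquad U_i=\sum_jE_{ij},\qquad X_i=U_i-S_i,$$

so that $W(\mathbf Z_i,\mathbf v)=e^{X_i}\prod_jv_j$. A level $\gamma\le\max_iS_i$ determines the *elite set* $\mathcal I=\{i:S_i\ge\gamma\}$. The CE update at level $\gamma$ is $\mathbf v'=\sum_iw_i\mathbf Z_i$, that is,

$$w_i=\frac{I_{\{i\in\mathcal I\}}e^{X_i}}{\sum_{k\in\mathcal I}e^{X_k}},\qquad a_j=\sum_iw_iE_{ij},\qquad v_j'=v_ja_j.\tag{2.2}$$

It depends on $\gamma$ only through $\mathcal I$, and a batch has at most $N$ elite sets.

Let $|\cdot|$ denote the Euclidean norm. The *effective sample size* of the update is $1/|\mathbf w|^2$, and we put $g=n|\mathbf w|^2$. We describe a parameter by

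$$m(\mathbf v)=\frac1n\sum_jv_j,\qquad \varepsilon_j(\mathbf v)=\frac{v_j}{m(\mathbf v)}-1,\qquad s(\mathbf v)=\sum_j\varepsilon_j^2,\qquad\Gamma(\mathbf v)=\Big(\prod_jv_j\Big)^{1/n}.$$

Note that $\sum_j\varepsilon_j=0$ and that

$$n\,m(\mathbf v')=\sum_iw_iS_i\ge\gamma.\tag{2.3}$$

### 2.2 The Multi-Stage Algorithm

Fix $\rho\in(0,1/e)$ and $\delta\ge0$.

**Algorithm 2.1:**

1. Start with $\mathbf v_0=\mathbf 1$ and $t=0$.
2. Draw a batch of size $N$ from $\mathbf v_t$. Let $\gamma_t$ be the $\lceil(1-\rho)N\rceil$-th smallest of the $S_i$.
3. (Safeguard) If $t\ge1$ and $\gamma_t<\min\{x,\gamma_{t-1}+\delta\}$, replace $\gamma_t$ by an order statistic that reaches this value. If there is none, multiply $N$ by a fixed factor greater than one and return to step 2.
4. Let $\mathbf v_{t+1}$ be the update (2.2) at level $\min\{x,\gamma_t\}$. If $\gamma_t\ge x$, put $T=t+1$ and output $\mathbf v_T$. Otherwise increase $t$ by one and return to step 2.

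This is Algorithm 5.2 of [11], and without step 3 it is their Algorithm 3.1. They omit the stopping test at $t=0$, which here matters only with exponentially small probability.

### 2.3 Conventions and Preliminary Facts

An event holds *with overwhelming probability* (w.o.p.) if, for every $A$, it fails with probability $O(n^{-A})$, uniformly over the parameters $\mathbf v$ under consideration. Polynomially many such events, with uniform bounds, hold simultaneously w.o.p. A random error is $o(1)$ w.o.p. if, for each fixed $\eta>0$, its absolute value is at most $\eta$ w.o.p. The letters $c,C$ denote positive constants that may change from line to line, and $n$ is always large.

Besides the inequalities of Hoeffding, Bernstein and Paley–Zygmund, we use two standard facts.

**(F1)** A real random variable with a log-concave density and standard deviation $\sigma$ has density at most $1/\sigma$, and it exceeds its mean with probability at least $1/e$ [12, Lemmas 5.4 and 5.5]. This applies to every nonzero linear combination of independent exponentials.

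**(F2)** (Rosenthal's inequality [9, Theorem 2.12].) For martingale differences $d_i$ and $q\ge2$,

$$\mathbb E\Big|\sum_i d_i\Big|^q\le C_q\Big\{\mathbb E\Big(\sum_i\mathbb E[d_i^2\mid\mathcal F_{i-1}]\Big)^{q/2}+\sum_i\mathbb E|d_i|^q\Big\}.$$

For $N\le n^2$, Bernstein's inequality gives, w.o.p., $E_{ij}\le\ln^2n$ and $|S_i-nm(\mathbf v)|\le|\mathbf v|\ln^2n$ for all $i,j$. Hence, for every elite set,

$$|\mathbf v'|\le|\mathbf v|\ln^2n,\qquad|m(\mathbf v')-m(\mathbf v)|\le\frac{|\mathbf v|\ln^2n}{n}.\tag{2.4}$$

The first proposition shows that the level rises whatever the quality of the parameter.

**Proposition 2.1** *Let $N\ge n$. Then, w.o.p., step 3 never acts, $T\le C\sqrt n$, and $1=m(\mathbf v_0)\le\dots\le m(\mathbf v_{T-1})$.*

**Proof.** Put $h=(1/e-\rho)/2$. By (F1), a sample from any $\mathbf v$ satisfies $S_i\ge nm(\mathbf v)+h|\mathbf v|$ with probability at least $\rho+h$. Since $|\mathbf v|\ge m(\mathbf v)\sqrt n$, Hoeffding's inequality gives, w.o.p.,

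$$\gamma_t\ge m(\mathbf v_t)(n+h\sqrt n).$$

Apply this to the first $n$ batches, each time conditionally on the past. By (2.3), $m(\mathbf v_t)$ increases until the last update, and $\gamma_t\ge\gamma_{t-1}+h\sqrt n$. All three claims follow. ■

The second proposition identifies the parameters that are useless for estimation.

**Proposition 2.2** *If $\Gamma(\mathbf v)\le1/2$, then $\kappa^2(\mathbf v)=\infty$. For every $\mathbf v$ and $y>0$,*

$$P(\hat\ell\ge y)\le(N_1/y)^{1/2}\,(4\Gamma(\mathbf v))^{n/2}.$$

**Proof.** In the first case some $v_j\le1/2$, and $\int_x^\infty e^{-2u+u/v_j}du=\infty$. For the second claim, subadditivity of the square root gives

$$\mathbb E\sqrt{\hat\ell}\le\sqrt{N_1}\,\mathbb E\sqrt{W}=\sqrt{N_1}\prod_j\frac{2\sqrt{v_j}}{1+v_j}\le\sqrt{N_1}\,(4\Gamma(\mathbf v))^{n/2}.$$

Now apply Markov's inequality. ■

## 3 One Iteration from a Regular Parameter

Fix $B\ge z+2$. Call $\mathbf v$ *$B$-regular* if

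$$1\le m(\mathbf v)\le\alpha+1,\qquad s(\mathbf v)\le B,\qquad\max_j|\varepsilon_j|\le n^{-1/3}.$$

In this section $\mathbf v$ is $B$-regular, and we write $m=m(\mathbf v)$ and $s=s(\mathbf v)$. Levels have the form $\gamma=m(n+\zeta\sqrt n)$ with $|\zeta|\le B$. All estimates are uniform in such $\mathbf v$ and $\zeta$.

For a single sample, put $R=\sum_j\varepsilon_jE_j$ and $\theta=1-1/m$. Then $U=S/m-R$, so $X=-\theta S-R$. The weights in (2.2) are therefore proportional to independent copies of

$$V=I_{\{S\ge\gamma\}}\exp\{-\theta(S-\gamma)-R\}.$$

Let $\lambda=(m-1)\sqrt n$ and $\mu=1/(1+\lambda)$, so that $\mu\ge cn^{-1/2}$.

**Proposition 3.1** *The variable $(S/m-n)/\sqrt n$ is asymptotically standard normal. For each fixed $q\ge1$ we have $c_q\mu\le\mathbb EV^q\le C_q\mu$. Moreover,*

$$\frac{\mathbb EV^2}{(\mathbb EV)^2}=(1+o(1))\,e^{s}\Big(\frac{\lambda}{2\phi(\zeta)}+O(1)\Big).\tag{3.1}$$

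**Proof.** Fix $q\ge0$. Since $\sum_j\varepsilon_j=0$,

$$\mathbb Ee^{-qR}=\prod_j(1+q\varepsilon_j)^{-1}=e^{q^2s/2+o(1)}.$$

Under the law tilted by $e^{-qR}$, the variable $S/m$ is a sum of independent exponentials with means

$$h_j=\frac{1+\varepsilon_j}{1+q\varepsilon_j}=1+(1-q)\varepsilon_j+O(\varepsilon_j^2).$$

Both $\sum_jh_j$ and $\sum_jh_j^2$ equal $n+O(1)$. So the characteristic function of $(S/m-n)/\sqrt n$ tends to $e^{-u^2/2}$, and its modulus is at most $(1+u^2/(4n))^{-n/2}\le(1+u^2/8)^{-1}$. By Fourier inversion the density converges to $\phi$ uniformly, and hence also in $L^1$. The case $q=0$ is the first claim.

Now let $q\ge1$. Using uniform convergence when $\lambda\ge1$ and $L^1$ convergence when $\lambda\le1$, we obtain

$$\mathbb EV^q=(1+o(1))\,e^{q^2s/2}\,\Psi(q\lambda),\qquad\Psi(\lambda):=\int_0^\infty e^{-\lambda y}\phi(\zeta+y)\,dy.$$

Finally, $\Psi(\lambda)$ is of exact order $1/(1+\lambda)$, and it equals $\phi(\zeta)/\lambda+O(\lambda^{-2})$ for $\lambda\ge1$. ■

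At $\gamma=x$, the left side of (3.1) is $1+\kappa^2(\mathbf v)$. Thus, for a $B$-regular $\mathbf v$ with $nm(\mathbf v)=x+o(\sqrt n)$,

$$\kappa^2(\mathbf v)=(1+o(1))\,e^{s(\mathbf v)}\,(\alpha-1)\sqrt{\pi n/2}.\tag{3.2}$$

The exact CE solution is $v_j^*=\mathbb E[Y_j\mid\sum_kY_k\ge x]$ by [11, Proposition 3.1], and its coordinates are equal. Beyond $x$, the gamma density of $\sum_kY_k$ has logarithmic derivative at most $1/\alpha-1$, so $0\le nm(\mathbf v^*)-x\le\alpha/(\alpha-1)$. Hence (3.2) holds for $\mathbf v^*$ with $s=0$.

We can now derive the recursion for the error.

**Proposition 3.2** *Suppose that $N/n^{3/2}$ has a positive finite limit, and put*

$$\chi=\frac{(m-1)\,n^{3/2}}{2\phi(\zeta)\,N}.$$

*W.o.p., simultaneously for all $|\zeta|\le B$, the elite set is nonempty and:*

*(i) $g=\chi e^s+o(1)$ and $s(\mathbf v')=\chi e^s+o(1)$;*

*(ii) $\max_j|\varepsilon_j(\mathbf v')|\le n^{-1/3}$ and $|m(\mathbf v')-m|\le n^{-1/3}$;*

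*(iii) if $m\ge(1+\alpha)/2$, then $nm(\mathbf v')\le\gamma+2\ln^2n$.*

*Also, w.o.p. the sample quantile in step 2 of Algorithm 2.1 corresponds to $\zeta=z+o(1)$.*

**Proof.** The last claim follows from Proposition 3.1 and Hoeffding's inequality. The second part of (ii) follows from (2.4). For the remaining claims, we first take $\gamma$ deterministic.

Since $N\mu\ge cn$, Proposition 3.1 and (F2) with $q$ arbitrarily large give, w.o.p.,

$$\sum_iV_i=(1+o(1))N\,\mathbb EV,\qquad\sum_iV_i^2=(1+o(1))N\,\mathbb EV^2.\tag{3.3}$$

Together with (3.1), this proves the formula for $g$.

Let $\Pi$ be the orthogonal projection onto $\mathbf 1^\perp$, and put $\mathbf H_i=V_i\,\Pi\mathbf Z_i$ and $\mathbf F_k=\sum_{i\le k}\mathbf H_i$. Then

$$m(\mathbf v')\,\boldsymbol\varepsilon(\mathbf v')=\Pi\mathbf v'=\mathbf F_N\Big/\sum_iV_i.\tag{3.4}$$

As a function of the sample point $\mathbf y$, the product $Vf(\mathbf y,\mathbf v)$ is proportional to $I_{\{\sum_j y_j\ge\gamma\}}f(\mathbf y,\mathbf 1)$, which is symmetric in the coordinates. Hence $\mathbb E\mathbf H_i=\mathbf 0$ exactly.

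For a unit vector $\mathbf u$, the variable $\langle\Pi\mathbf Z_i,\mathbf u\rangle$ has bounded mean $m\langle\boldsymbol\varepsilon,\mathbf u\rangle$. By (F2), its moments of each order are bounded uniformly in $\mathbf u$. Hölder's inequality with exponents $10/9$ and $10$ gives, for $q\ge2$,

$$\mathbb E|\langle\mathbf H_i,\mathbf u\rangle|^q\le C_q\,\mu^{9/10}\le C_q\Lambda/N,\qquad\Lambda:=n^{1/20}N\mu.\tag{3.5}$$

By (F2), every coordinate of $\mathbf F_k$ has $L^q$ norm at most $C_q\sqrt\Lambda$. So, w.o.p., all coordinates of $\mathbf F_N$ are at most $n^{1/20}\sqrt\Lambda$ in absolute value. With (3.3) and (3.4), this gives $\max_j|\varepsilon_j(\mathbf v')|\le Cn^{3/40-1/2}$, which proves (ii).

Next, write

$$|\mathbf F_N|^2=\sum_iV_i^2|\Pi\mathbf Z_i|^2+2\sum_id_i,\qquad d_i=\langle\mathbf H_i,\mathbf F_{i-1}\rangle.$$

By (F2), w.o.p. $|\Pi\mathbf Z_i|^2=|\mathbf Z_i|^2-S_i^2/n=(1+o(1))m^2n$ for all $i$. The first sum is therefore $(1+o(1))m^2n\sum_iV_i^2$, which has order $nN\mu$.

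The $d_i$ are martingale differences. The coordinate bounds show that $|\mathbf F_k|$ has $L^q$ norm at most $C_q\sqrt{n\Lambda}$. Using (3.5) conditionally on $\mathbf F_{i-1}$, we see that both terms on the right of (F2) are at most $C_q(n\Lambda^2)^{q/2}$. Hence $|\sum_id_i|\le n^{3/5}N\mu$ w.o.p. It follows from (3.4) that $s(\mathbf v')=(1+o(1))g$, which completes (i).

For (iii), note that $\mathbb Ee^{\pm qR}\le C_q$ for every $q$, so w.o.p. all $|R_i|\le\ln n$. A sample with $S_i-\gamma>\ln^2n$ then has $V_i\le ne^{-\theta\ln^2n}$, where $\theta\ge c$. Also, w.o.p., $S_i-\gamma\le n$ for all $i$ and $\sum_iV_i\ge1$. Therefore $\sum_iw_i(S_i-\gamma)\le\ln^2n+1$.

It remains to make the estimates uniform in $\gamma$. Given $A$, apply them on a grid of mesh at most $n^{-A-4}$ that includes the endpoints of the range of levels. By (F1), the probability that two of the $S_i$ lie within $n^{-A-4}$ of each other is $O(n^{-A})$. Outside that event, every level has the same elite set as one of its two neighboring grid points. ■

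## 4 Iterations from an Arbitrary Parameter

Proposition 3.2 no longer applies once the error is large, and the algorithm might conceivably recover afterwards. To exclude this we need estimates that hold for *every* $\mathbf v$. Throughout this section $N\le n^2$, and the constants $c,C$ are absolute.

### 4.1 Hidden Signs

We extract independent random signs from the exponential variables. This is a form of the Bernoulli decomposition technique; see [1]. We choose the directions so that the signs do not affect which samples are elite. Let $p=e^{-9}$.

**Proposition 4.1** *Let $k\in\{2,3\}$ and $\mathbf d\in[-1,1]^k$. A vector of $k$ independent standard exponentials can be realized as $\mathbf E^0+J\xi\,\mathbf d$. Here $\mathbf E^0\ge\mathbf 0$, $J$ is Bernoulli with mean $p$, and $\xi$ is a uniform sign independent of $(\mathbf E^0,J)$.*

**Proof.** If $\mathbf E^0$ is uniform on $[1,2]^k$, then $\mathbf E^0+\xi\mathbf d$ has a density $\psi\le1$ supported in $[0,3]^k$. On that cube the exponential density is at least $p$. Use this $\mathbf E^0$ when $J=1$. When $J=0$, draw $\mathbf E^0$ from the density $(e^{-\sum_j y_j}-p\psi(\mathbf y))/(1-p)$. ■

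Let $c_0=10^{-7}$ and $0\le\Delta<1$. Call a positive vector *$\Delta$-spread* if it has at least $c_0n$ disjoint pairs of coordinates in which the smaller is at most $1-\Delta$ times the larger. This property is preserved when $\Delta$ is decreased.

### 4.2 Uneven Weights Produce an Uneven Parameter

**Proposition 4.2** *There is an absolute constant $c_1>0$ such that, for every $\mathbf v$, w.o.p. and for every elite set, $\mathbf v'$ is $c_1|\mathbf w|$-spread and*

$$\ln\Gamma(\mathbf v')\le\ln\Gamma(\mathbf v)+n^{-1/3}-c|\mathbf w|^2.\tag{4.1}$$

**Proof.** Form $n_3=\lfloor n/3\rfloor$ disjoint triples of coordinates. For each triple $D$, choose $\mathbf d\ne\mathbf 0$ orthogonal both to $(1,1,1)$ and to the restriction of $\mathbf v$ to $D$. Scale it so that an entry of largest absolute value is $d_j=1$. Some other entry $d_k$ is then negative.

Apply Proposition 4.1 independently to each triple in each row of the batch. Let $\mathcal G$ be generated by everything except the signs. By the choice of $\mathbf d$, all $S_i$ and $U_i$ are $\mathcal G$-measurable. So are the elite sets and their weights. W.o.p., every row has $J=1$ in at least $pn_3/2$ triples and satisfies $U_i\le n+n^{2/3}$. Condition on such a realization of $\mathcal G$, and fix an elite set.

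On a triple $D$, the multipliers in (2.2) have the form

$$\mathbf a_D=\mathbf a_D^0+\Theta_D\,\mathbf d,\qquad\Theta_D=\sum_iw_iJ_{iD}\,\xi_{iD},$$

where $\mathbf a_D^0\ge\mathbf 0$ is $\mathcal G$-measurable. The $\Theta_D$ are independent and symmetric. Their variances are at most $|\mathbf w|^2$ and average at least $p|\mathbf w|^2/2$. So at least $pn_3/4$ of them have variance at least $p|\mathbf w|^2/4$.

The entries of all the $\mathbf a_D^0$ sum to at most $\sum_iw_iU_i\le2n$, so at most $pn_3/8$ triples have $a_j^0>56/p$. This leaves at least $pn_3/8$ *good* triples, which have variance at least $p|\mathbf w|^2/4$ and $a_j^0\le56/p$.

For a good triple, the Paley–Zygmund inequality and $\mathbb E\Theta_D^4\le3(\mathbb E\Theta_D^2)^2$ give

$$P\big(|\Theta_D|\ge\sqrt{p/8}\,|\mathbf w|\big)\ge1/12.$$

On this event, changing $\Theta_D$ from $-|\Theta_D|$ to $|\Theta_D|$ lowers $a_k$ and multiplies $a_j$ by at least $1+|\Theta_D|/a_j^0\ge1+c|\mathbf w|$. The two resulting values of $v_j'/v_k'$ thus differ by a factor of at least $1+c|\mathbf w|$. For at least one of the two signs, the smaller of $v_j',v_k'$ is at most $1-c_1|\mathbf w|$ times the larger.

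Each good triple therefore supplies a suitable pair with probability at least $1/24$, independently of the others. By Hoeffding's inequality there are, w.o.p., at least $pn_3/384\ge c_0n$ such pairs. The same argument applied to $a_j/a_k$ shows that $\mathbf a$ is also $c_1|\mathbf w|$-spread. A union bound covers all elite sets.

In particular, at least $c_0n$ of the $a_j$ satisfy $|a_j-1|\ge c_1|\mathbf w|/2$. Now use $\ln y\le y-1-c\min\{(y-1)^2,1\}$ and $\sum_ja_j=\sum_iw_iU_i\le n+n^{2/3}$. This gives (4.1). ■

### 4.3 An Uneven Parameter Produces Uneven Weights

Let $L=\lfloor pc_0n/2\rfloor$.

**Proposition 4.3** *Let $\mathbf v$ be $\Delta$-spread with $\Delta>0$, and put $\tau^2=L\Delta^2$. W.o.p., the following hold for every elite set.*

*(i) If $\tau^2\le(\ln n)/400$, then*

$$\frac1{|\mathbf w|^2}\le C\sqrt n+Ce^{-\tau^2/2}\frac{N}{|\mathbf v-\mathbf 1|}.$$

*(ii) If $\tau^2\ge n^{1/2000}$, then $1/|\mathbf w|^2\le C(\ln n)^{1/4}$.*

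**Proof.** For each pair $(j,k)$ in the definition of spread, write $v_k=hv_j$ with $h\le1-\Delta$. Apply Proposition 4.1 to this pair in every row, with

$$\mathbf d=\frac{\Delta}{1-h}\,(-h,1).$$

Then $v_jd_j+v_kd_k=0$ and $d_j+d_k=\Delta$. Call a row *full* if at least $L$ of its pairs have $J=1$. W.o.p. all rows are full.

In a full row $i$, let $G_i$ be the sum of the signs of the first $L$ such pairs. Let $\mathcal G$ be generated by everything except these signs. Then

$$X_i=X_i^0+\Delta G_i,$$

where $X_i^0$ and $S_i$ are $\mathcal G$-measurable. Given $\mathcal G$, the $G_i$ are independent sums of $L$ uniform signs. By a union bound, it suffices to treat one elite set $\mathcal I$, conditionally on $\mathcal G$.

*Proof of (i).* We first bound how many of the $X_i^0$ can lie close together. The variable $X_i$ has standard deviation $|\mathbf v-\mathbf 1|$, and $P(|\Delta G_i|\le2\tau\mid\mathcal G)\ge3/4$. By (F1), for each integer $l$,

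$$\pi_l:=P\big(\text{row } i\text{ is full},\ X_i^0\in[l,l+1)\big)\le\frac{6(1+\tau)}{|\mathbf v-\mathbf 1|}.$$

Let $M=\lceil\sqrt n+40(1+\tau)N/|\mathbf v-\mathbf 1|\rceil$. The rows are independent, so the probability that some interval $[l,l+1)$ contains $M$ or more of the $X_i^0$ is at most

$$\sum_l(eN\pi_l/M)^M\le eN\,2^{1-M}.$$

We condition on a realization of $\mathcal G$ in which this does not happen and all rows are full.

Let $k=\lceil\sqrt n\rceil$. If $|\mathcal I|\le k$, there is nothing to prove. Otherwise, for $i\in\mathcal I$, take $b_i$ proportional to $e^{X_i^0}$, scaled so that the $k$-th largest equals one. Put

$$\tilde b_i=\min\{b_i,1\},\qquad\Sigma_1=\sum_{i\in\mathcal I}\tilde b_i,\qquad\Sigma_2=\sum_{i\in\mathcal I}\tilde b_i^2.$$

Then $\Sigma_1\ge\Sigma_2\ge k$. For $l\ge0$, the number of $\tilde b_i$ in $(e^{-l-1},e^{-l}]$ is at most $k+2M\le3M$, and it is also at most $e^{2l+2}\Sigma_2$. Hence

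$$\Sigma_1\le\sum_{l\ge0}\min\{3Me^{-l},\,e^{l+2}\Sigma_2\}\le C\sqrt{M\Sigma_2}.\tag{4.2}$$

The weights are proportional to $b_iQ_i$, where $Q_i=e^{\Delta G_i}$. Put $\tilde Q_i=\min\{Q_i,n^{1/10}\}$. We have $\mathbb EQ_i^q=\cosh^L(q\Delta)$ and $L\Delta^4\to0$. Therefore

$$\mathbb E\tilde Q_i\le e^{\tau^2/2},\qquad\mathbb E\tilde Q_i^2\ge\mathbb EQ_i^2-n^{-1/5}\mathbb EQ_i^4\ge\tfrac12e^{2\tau^2}.$$

By Hoeffding's inequality, except with probability at most $2\exp(-ckn^{-2/5})$,

$$\sum_{i\in\mathcal I}\tilde b_i\tilde Q_i\le2e^{\tau^2/2}\Sigma_1,\qquad\sum_{i\in\mathcal I}b_i^2Q_i^2\ge\sum_{i\in\mathcal I}\tilde b_i^2\tilde Q_i^2\ge\tfrac14e^{2\tau^2}\Sigma_2.$$

Also, $P(Q_i>n^{1/10})\le\exp\{-\ln^2n/(200\tau^2)\}\le n^{-2}$. So, w.o.p., at most $2k$ indices have $b_iQ_i\ne\tilde b_i\tilde Q_i$. Applying the Cauchy–Schwarz inequality to those indices, we get

$$\frac1{|\mathbf w|}=\frac{\sum_{\mathcal I}b_iQ_i}{\big(\sum_{\mathcal I}b_i^2Q_i^2\big)^{1/2}}\le\sqrt{2k}+4e^{-\tau^2/2}\frac{\Sigma_1}{\sqrt{\Sigma_2}}.$$

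Square this inequality, and use (4.2) and $(1+\tau)e^{-\tau^2/2}\le2$. This proves (i).

*Proof of (ii).* Let $G$ be a sum of $L$ uniform signs. At each atom $y\le3\sqrt L\ln n$,

$$\frac{P(G=y+2)}{P(G=y)}=\frac{L-y}{L+y+2}\ge1-\frac{C\ln n}{\sqrt L}.$$

So, for an atom $y\le2\sqrt L\ln n$, each of the next $\lfloor\sqrt L/\ln n\rfloor$ atoms has mass at least $cP(G=y)$. Consequently $P(G=y)\le C(\ln n/\sqrt L)P(G\ge y)$.

Let $y_0\le\sqrt L\ln n$ be real. Summing over the atoms in a window of length $3\ln n/\Delta=3\sqrt L\ln n/\tau$ gives

$$P\big(G\le y_0+3\ln n/\Delta\ \big|\ G\ge y_0\big)\le\frac{C\ln^2n}{\tau}\le n^{-c}.\tag{4.3}$$

The same bound holds when we condition on $G>y_0$.

Now let $k=\lceil(\ln n)^{1/4}\rceil$. We may assume $|\mathcal I|>k$. Order the $X_i$, $i\in\mathcal I$, breaking ties by index. Condition on the set of the top $k$ indices and on the values at all other indices of $\mathcal I$. Let $y_*$ be the largest of those other values. The top $k$ variables $G_i$ are then independent, and each is conditioned to lie in an upper ray with endpoint $(y_*-X_i^0)/\Delta$.

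An endpoint can exceed $\sqrt L\ln n$ only if some $G_i$ does, and this has probability at most $Ne^{-(\ln^2n)/2}$. Otherwise (4.3) shows that all the top $k$ values are at most $y_*+3\ln n$ with conditional probability at most $n^{-ck}$. So, w.o.p., the largest value exceeds $y_*+3\ln n$. The indices outside the top $k$ then have total weight at most $Nn^{-3}\le1/n$, and $|\mathbf w|^2\ge1/(2k)$. ■

### 4.4 The Feedback Loop

The last two propositions hold for all elite sets at once, so they apply however the levels are chosen. We define a *run* to be any procedure of the following kind.

It starts at $\mathbf v_0=\mathbf 1$. It repeatedly chooses a batch size on the basis of the past and draws a fresh batch from the current parameter. It then either discards the batch or performs the update (2.2), at a level that may depend on everything observed so far.

We write $\mathbf v_t$ for the parameter after $t$ updates. The batch size and the value of $g$ in the update from $\mathbf v_t$ to $\mathbf v_{t+1}$ are denoted by $N_t$ and $g_t$.

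**Proposition 4.4** *There are an absolute constant $\nu_*>0$ and a function $g_*:(0,\infty)\to[0,\infty)$, vanishing on $(0,\nu_*]$, with the following property. Fix $\beta<\alpha$, $\nu>0$ and $A_0>0$. Consider a run with at most $n^{A_0}$ batches, each of size at most $n^2$. W.o.p., whenever indices $t_1<T$ satisfy*

$$m(\mathbf v_{t_1})\le\beta,\qquad|\mathbf v_{t_1}|\le2\alpha\sqrt n,\qquad g_{t_1}\ge g_*(\nu),\qquad m(\mathbf v_T)\ge\alpha,$$

$$N_t\le\nu\,n\,|\mathbf v_t-\mathbf 1|\quad\text{for }t_1<t<T,$$

*we have $\Gamma(\mathbf v_T)\le\exp(-c\sqrt{\ln n})$ and $g_{T-1}\ge cn(\ln n)^{-1/4}$.*

**Proof.** We apply (2.4) and Propositions 4.2 and 4.3 to every batch, conditionally on the past. By a union bound, all the resulting conclusions hold w.o.p.

By Proposition 4.2, $\mathbf v_{t+1}$ is $\Delta$-spread with $L\Delta^2\ge c_2g_t$, where $c_2>0$ is absolute. Use Proposition 4.3(i) with $\tau^2=\min\{c_2g_t,(\ln n)/400\}$. For $t_1\le t<T-1$ this gives

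$$1/g_{t+1}\le Cn^{-1/2}+C\nu n^{-1/800}+C\nu e^{-c_2g_t/2}.$$

Hence, for an absolute constant $c_3>0$,

$$g_{t+1}\ge\min\{n^{1/1000},\ c_3e^{c_3g_t}/\nu\}.\tag{4.4}$$

Proposition 4.3(ii) gives the further implication

$$g_t\ge n^{1/1000}\ \Longrightarrow\ g_{t+1}\ge cn(\ln n)^{-1/4}.\tag{4.5}$$

Define $g_*(\nu)$ as the least nonnegative number such that $c_3e^{c_3y}/\nu\ge2+y^2$ for all $y\ge g_*(\nu)$. It is zero for small $\nu$. Starting at $t_1$, (4.4) yields $g_{t+1}\ge\min\{n^{1/1000},2+g_t^2\}$. Put $t_2=t_1+\lceil2\ln\ln n\rceil+2$. By repeated squaring and then (4.5),

$$g_t\ge cn(\ln n)^{-1/4}\qquad\text{for }t_2\le t<T.\tag{4.6}$$

On the other hand, (2.4) shows that $|\mathbf v_t|\le n^{1/2+o(1)}$ during the first $(\ln n)^{3/4}$ updates after $t_1$. Over that period $m(\mathbf v_t)$ changes by at most $n^{-1/2+o(1)}$ in total. Therefore $T-t_1\ge(\ln n)^{3/4}$, and $\Gamma(\mathbf v_{t_2})\le m(\mathbf v_{t_2})\le\alpha$.

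By (4.1) and (4.6), each update from $t_2$ to $T$ lowers $\ln\Gamma$ by at least $c(\ln n)^{-1/4}$. There are at least $\frac12(\ln n)^{3/4}$ such updates, and the result follows. ■

## 5 The Sample Size Threshold

We now combine the two parts of the analysis. Recall $N^*$ from (1.1).

**Theorem 5.1** *Fix $\alpha>1$, $\rho\in(0,1/e)$ and $\delta\ge0$, and run Algorithm 2.1 with $N/N^*\to r\in(0,\infty)$. W.o.p., the safeguard never acts and $T\le C\sqrt n$. Moreover:*

*(a) Suppose $r>1$, and let $s_r\in(0,1)$ solve $rs=e^{s-1}$. For every $\eta>0$, w.o.p.,*

$$1-\eta\le\frac{\kappa^2(\mathbf v_T)}{\kappa^2(\mathbf v^*)}\le e^{s_r}+\eta,$$

*and every update has effective sample size greater than $n$.*

*(b) Suppose $r<1$. W.o.p., $\Gamma(\mathbf v_T)\le\exp(-c\sqrt{\ln n})$, $\kappa^2(\mathbf v_T)=\infty$, and the last update has effective sample size at most $C(\ln n)^{1/4}$. For every fixed $K>0$ and any $N_1\le e^{Kn}$, the estimator (2.1) based on $\mathbf v_T$ satisfies $\hat\ell<e^{-Kn}$ w.o.p.*

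**Proof.** The first assertion is Proposition 2.1. We work on the event of that proposition, intersected with the events of Proposition 3.2 for all iterations that start from a $B$-regular parameter. At such an iteration,

$$\chi=\frac1{er}\cdot\frac{m-1}{\alpha-1}\cdot\frac{\phi(z)}{\phi(\zeta)}+o(1).\tag{5.1}$$

*(a)* Take $B=z+2$ and any $\bar s\in(s_r,1)$, so that $e^{\bar s-1}/r<\bar s$. We show by induction that, for all $t\le T$,

$$\mathbf v_t\text{ is }B\text{-regular},\qquad s(\mathbf v_t)\le\bar s,\qquad nm(\mathbf v_t)\le x+2\ln^2n.$$

This holds at $t=0$. Suppose it holds at some $t<T$. The level $\min\{x,\gamma_t\}$ then has $-o(1)\le\zeta\le z+o(1)$. Since $z>0$, (5.1) gives $\chi\le1/(er)+o(1)$. By Proposition 3.2(i), both $g_t$ and $s(\mathbf v_{t+1})$ are at most $e^{\bar s-1}/r+o(1)<\bar s$.

The bound on $nm(\mathbf v_{t+1})$ follows from part (iii) of that proposition when $m(\mathbf v_t)\ge(1+\alpha)/2$, and from part (ii) otherwise. Part (ii), Proposition 2.1 and (2.3) give the remaining conditions for regularity. This completes the induction.

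In particular $g_t<1$ throughout, which is the claim about effective sample sizes. By (2.3) we also have $nm(\mathbf v_T)\ge x$, so (3.2) applies to $\mathbf v_T$. Choosing $\bar s$ close to $s_r$ proves (a).

*(b)* Put

$$\beta_0=1+\tfrac r2(\alpha-1),\qquad\beta_1=1+\tfrac{1+r}2(\alpha-1),\qquad\beta_2=\tfrac12(\beta_1+\alpha).$$

Let $\nu=2e/\phi(z)$ and $B=g_*(\nu)+z+2$. Let $t_1+1$ be the first index at which the parameter is not $B$-regular or has $m>\beta_2$. Such an index exists because $m(\mathbf v_T)\ge\alpha$. For $t\le t_1$, the update from $\mathbf v_t$ has $\zeta=z+o(1)$, is not the last one, and raises $m$ by at most $n^{-1/3}$.

Define $\eta>0$ by $1+2\eta=(1+r)/(2r)$. If $t\le t_1$ and $m(\mathbf v_t)\ge\beta_1$, then (5.1) and Proposition 3.2(i) give

$$s(\mathbf v_{t+1})\ge(1+2\eta)\,e^{s(\mathbf v_t)-1}-o(1)\ge s(\mathbf v_t)+\eta/e.$$

Since $m(\mathbf v_t)$ is increasing, there are at most $eB/\eta+1$ such indices $t$. That is too few for $m$ to cross from $\beta_1$ to $\beta_2$. So it is regularity that fails at $t_1+1$, and by Proposition 3.2(ii) this means $s(\mathbf v_{t_1+1})>B$. Part (i) then gives $g_{t_1}\ge B-1\ge g_*(\nu)$.

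While $m(\mathbf v_t)\le\beta_0$, we have $\chi\le1/(2e)+o(1)$, so the bound $s\le1$ is preserved. Hence $m(\mathbf v_{t_1})>\beta_0$. For $t_1<t<T$ it follows that $|\mathbf v_t-\mathbf 1|\ge(\beta_0-1)\sqrt n$, and so

$$\nu\,n\,|\mathbf v_t-\mathbf 1|\ge2rN^*\ge N.$$

Finally, $|\mathbf v_{t_1}|^2=m(\mathbf v_{t_1})^2\,(n+s(\mathbf v_{t_1}))\le4\alpha^2n$.

All the hypotheses of Proposition 4.4 now hold with $\beta=\beta_2$. Here we regard the algorithm as a run that is stopped after $n$ batches or at the first use of step 3. That proposition gives the bounds on $\Gamma(\mathbf v_T)$ and on the last effective sample size. Proposition 2.2 gives $\kappa^2(\mathbf v_T)=\infty$ and

$$P(\hat\ell\ge e^{-Kn}\mid\mathbf v_T)\le\exp\{Kn+n\ln2-cn\sqrt{\ln n}\}.$$

This proves (b). ■

The failure in (b) does not mean that the sample is too small to fit $n$ means once. For *every* $r>0$, Proposition 3.2 and (3.2) show that a single update at level $x$, started from $\mathbf v^*$, inflates the variance only by the constant factor $\exp\{\phi(z)/(er\phi(0))\}+o(1)$. The threshold arises because each estimate becomes the next sampling distribution.

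Several other ways of setting the levels are discussed in [11], including variable quantile parameters and variable increments $\delta_t$, and so is repeating the last update. The next theorem shows that no such device lowers the order of the threshold.

**Theorem 5.2** *There is an absolute constant $c_*>0$ with the following property. Fix $\alpha>1$ and $A_0>0$. Consider any run, in the sense of section 4.4, with at most $n^{A_0}$ batches, each of size at most*

$$c_*(\alpha-1)\,n^{3/2}.$$

*W.o.p., every iterate $\mathbf v_T$ with $m(\mathbf v_T)\ge\alpha$ has $\Gamma(\mathbf v_T)\le\exp(-c\sqrt{\ln n})$ and $\kappa^2(\mathbf v_T)=\infty$. This includes every iterate produced by an update at level $x$. If such an iterate is used in (2.1) with $N_1\le e^{Kn}$ for fixed $K$, then $\hat\ell<e^{-Kn}$ w.o.p.*

**Proof.** Let $c_*=\nu_*/2$ and $h=(\alpha-1)/2$. Given $T$ with $m(\mathbf v_T)\ge\alpha$, let $t_1$ be the last index before $T$ with $|\mathbf v_{t_1}-\mathbf 1|\le h\sqrt n$. It exists because $\mathbf v_0=\mathbf 1$. Then $m(\mathbf v_{t_1})\le1+h<\alpha$ and $|\mathbf v_{t_1}|\le\alpha\sqrt n$. For $t_1<t<T$,

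$$N_t\le\nu_*h\,n^{3/2}\le\nu_*\,n\,|\mathbf v_t-\mathbf 1|.$$

Since $g_*(\nu_*)=0$, Proposition 4.4 applies with $\nu=\nu_*$ and $\beta=1+h$. The remaining claims follow from (2.3) and Proposition 2.2. ■

By Theorem 5.1(a), the bound in Theorem 5.2 is optimal up to the value of $c_*$.

## 6 Concluding Remarks

For sums of exponentials with one fitted mean per coordinate, we have located the sample size at which the multi-stage CE algorithm passes from failure to near-optimal performance. Neither termination nor the safeguard distinguishes the two regimes. In the setting of Theorem 5.1 with $r\ne1$, the effective sample size does: w.o.p., the run succeeds exactly when this quantity stays above the number of fitted parameters.

For $\rho=0.1$, formula (1.1) reads $N^*\approx7.74\,(\alpha-1)n^{3/2}$. The sample sizes in Table 4 of [11], where $n=10$ and the method performed well, are between 2.7 and 4.1 times this value. This comparison is only indicative, since our results are asymptotic and the constants in section 4 are very crude.

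Several questions remain. We have not treated the critical case $r=1$, and we have not found the best constant in Theorem 5.2. Our lower bounds concern the update (2.2), so they do not cover variants that pool or screen coordinates, smooth the iterates, or modify the weights. We expect a similar threshold for sums in other natural exponential families, but we have not proved this.
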